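# FINITENESS OF THE NUMBER OF SWITCHINGS IN LINEAR OPTIMAL CONTROL PROBLEMS WITH ALMOST REGULAR MIXED RESTRICTIONS AND INCOMMENSURABLE DELAYS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear optimal control problems with piecewise constant matrices and piecewise analytic free terms. Arbitrary constant delays of the phase coordinates and controls may enter both the equation and the mixed restrictions. Suppose that, along some bounded optimal control, the gradients of the active restrictions with respect to the current control are locally uniformly linearly independent outside finitely many moments. We prove that all bounded Lagrange multipliers are then piecewise analytic, and that the problem has a piecewise analytic optimal control with finitely many switchings.

Commensurability of the delays, normality and absence of singular arcs are not assumed. Examples show that the result fails for countably many exceptional moments and for variable delays.

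**Introduction.** Once the maximum principle is known for a class of linear problems, one wants to know whether an optimal process can be assembled from finitely many explicit arcs. For restrictions on the control alone, the answer is Gamkrelidze's theorem on the finite number of switchings [2], together with Halkin's theorem [3], which needs no normality condition. Tsintsadze [1] derived the maximum principle for linear problems with mixed restrictions and incommensurable delays under a *condition of generality*. He also proposed a scheme for constructing the optimal process by a backward and a forward integration, but left open when it can be carried out.

We prove that the optimal process can be chosen with finitely many arcs. The condition of generality is needed only along one optimal process, and it may fail at finitely many moments. This weakening matters. Imposed at all points, as in [1], the condition turns out to admit only restrictions that a feedback reduces to restrictions on the control alone (Proposition 1).

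The closest structural results belong to continuous linear programming. Perold [4] studied right analytic solutions of programs with constant coefficients. Pullan obtained piecewise analytic solutions for separated programs [5], and for network programs with rational delays [6]. Shindin and Weiss [7] described the solutions of a separated class with impulses. Piecewise analytic and conewise linear differential equations without delays have finitely many switchings under the hypotheses of [8] and [9], and Lemma 1 below adapts an argument from that theory. The maximum principles in [10] (mixed restrictions, commensurable delays) and [11] (arbitrary delays, no mixed restrictions) do not address the number of switchings. We know of no earlier finiteness theorem for mixed restrictions containing controls with incommensurable delays.

The method of steps is not enough here. A jump of the control can change the active restrictions one delay later. This makes the multiplier jump, which acts on the control another delay earlier. Such a chain runs over the group generated by the delays, and that group may be dense. With variable delays the chain can really be infinite (Example 2). For constant delays we first show that the singular set of the multiplier is countable. A recurrence argument then splits it into finite clusters, and a conservation law excludes jumps in all but finitely many clusters.

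**1. Statement of the Problem. Formulation of the Main Theorem.** Let $0=\tau_0<\tau_1<\dots<\tau_p$, $p\ge1$, be arbitrary real numbers. Consider the problem

$$I(u)=\int_0^T\big(c(t)\cdot x(t)+d(t)\cdot u(t)\big)\,dt\to\min \tag{1}$$

under the restrictions

$$\dot x(t)=a(t)+\sum_{i=0}^p\big[A_i(t)x(t-\tau_i)+B_i(t)u(t-\tau_i)\big], \tag{2}$$

$$s(t):=b(t)+\sum_{i=0}^p\big[C_i(t)x(t-\tau_i)+D_i(t)u(t-\tau_i)\big]\ge0, \tag{3}$$

$$x(t)=0,\quad u(t)=0\quad(t\le0),\qquad x(T)\in X_1. \tag{4}$$

Here $x\in\mathbb R^n$, $u\in\mathbb R^r$, $s\in\mathbb R^m$, and $X_1$ is convex. The relations (2), (3) hold almost everywhere on $[0,T]$. The matrices are piecewise constant, and $a,b,c,d$ are *piecewise analytic*. The latter means that $[0,T]$ splits into finitely many intervals, on each of which the function agrees almost everywhere with a function analytic near the closed interval.

Piecewise analytic initial functions can be absorbed in $a$ and $b$. A free initial segment of the control is obtained by starting earlier with zero matrices. Delays in the integrand are removed by a change of the variable of integration. Thus the problems of [1] with a piecewise analytic initial function have the form (1)–(4).

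We write $x[u]$ and $s[u]$ for the trajectory and the *slack* of a control $u$. A control is *admissible* if it is bounded, measurable and satisfies (3). A set $J\subset\{1,\dots,m\}$ is *independent* at $t$ if the rows of $D_0(t)$ with indices in $J$ are linearly independent.

**Definition.** A moment $t_*$ is *regular* for an admissible control if there is $\delta>0$ such that the set $\{j: s_j(t)<\delta\}$ is independent for almost all $t$ near $t_*$. The control is *almost regular* if only finitely many moments are irregular.

Under the condition of generality of [1], compactness shows that every moment is regular for every admissible control. The restrictions $0\le u(t)\le\min\{1,x(t-\tau)\}$ violate that condition, but for them a moment can be irregular only if $x(t-\tau)\in\{0,1\}$. Rows of $D_0$ may vanish, so phase restrictions that are touched finitely often are also allowed.

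**Theorem 1.** *Let $u$ be an almost regular admissible control, $F$ a piecewise analytic matrix function, and $\varepsilon>0$. Then there is a piecewise analytic, almost regular admissible control $v$ such that*

$$\int_0^TFv\,dt=\int_0^TFu\,dt,\qquad \|v-u\|_{L_1}<\varepsilon .$$

*If $a$ and $b$ are piecewise quasi-polynomials (finite sums of terms $t^ke^{\lambda t}$, with complex $\lambda$ and coefficients), then $v$ can be chosen of the same kind.*

By the method of steps, a piecewise analytic control has a piecewise analytic trajectory. The same method, applied to the conjugate equation, shows that $I(u)$ and the values $x[u](e)$ have the form $\mathrm{const}+\int Fu\,dt$ with piecewise analytic $F$.

**Corollary.** (a) *If the problem* (1)–(4) *has an almost regular optimal control, then it has a piecewise analytic one. Such controls are then $L_1$-dense among the bounded optimal controls.*

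(b) *Suppose that the bounded optimal control is unique and that its set of active restrictions is independent almost everywhere. Then it is piecewise analytic if and only if it is almost regular.*

*Proof.* Apply Theorem 1 with an $F$ that determines $I(u)$ and $x[u](T)$. For density, let $u$ be almost regular and optimal, and let $u'$ be any bounded optimal control. For $0<\kappa<1$ the control $\kappa u+(1-\kappa)u'$ is optimal. Its slack is at least $\kappa s[u]$, so it is almost regular too. This proves (a) and the sufficiency in (b). Conversely, the active set of a piecewise analytic control is locally constant outside finitely many moments, and the remaining slacks are continuous and positive there. ∎

The theorem gives no estimate for the number of switchings.

We shall call a set $E\subset[0,T]$ *backward closed* if $t\in E$ and $t\ge\tau_i$ imply $t-\tau_i\in E$. Only finitely many sums of delays are at most $T$, so every finite set lies in a finite backward closed set. Let $N_\eta(E)$ be the open $\eta$-neighborhood of $E$ in $[0,T]$. Solving (2) on its components from left to right gives the following fact.

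**(L)** *If $E$ is finite and backward closed and $\eta$ is small, then $x$ and $s$ on $N_\eta(E)$ are determined by the values $x(e)$, $e\in E$, and by the control on $N_\eta(E)$.*

**2. The Structure of the Lagrange Multipliers.** Let $S$ be the linear part of the affine mapping $u\mapsto s[u]$. For $\mu\in L_\infty^m$, extended by zero to $t>T$, define the Lipschitz function $\psi$ by

$$-\dot\psi(t)=\sum_{i=0}^p\big(A_i^\top\psi+C_i^\top\mu\big)(t+\tau_i),\qquad \psi(t)=0\quad(t\ge T). \tag{5}$$

Integration by parts shows that the identity

$$\int_0^T\mu\cdot Sv\,dt=\int_0^Tf\cdot v\,dt\qquad\text{for all }v\in L_\infty^r \tag{6}$$

is equivalent to

$$\sum_{i=0}^p\big(B_i^\top\psi+D_i^\top\mu\big)(t+\tau_i)=f(t)\quad\text{a.e. on }[0,T]. \tag{7}$$

The conjugate equation and the stationarity condition of [1] take this form with a piecewise analytic $f$. One only has to subtract from the conjugate variable the solution corresponding to $\mu=0$.

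**Theorem 2.** *Let $u$ be an almost regular admissible control with slack $s$, and let $f$ be piecewise analytic. If $\mu\in L_\infty^m$ satisfies* (6)*, $\mu\ge0$ and $\mu\cdot s=0$ a.e., then $\mu$ and $\psi$ are piecewise analytic.*

We need two lemmas. For a vector $\mu$ put $\operatorname{supp}\mu=\{j:\mu_j\ne0\}$.

**Lemma 1.** *Let $\mu$ be bounded and $\psi$ absolutely continuous on a one-sided or two-sided neighborhood of $t_*$, and suppose that*

$$\dot\psi=\alpha(t)-A^\top\psi-C^\top\mu,\qquad D^\top\mu=\beta(t)-B^\top\psi ,$$

*where the matrices are constant and $\alpha,\beta$ are analytic at $t_*$. Suppose that for almost all $t$ the rows of $D$ indexed by $\operatorname{supp}\mu(t)$ are independent, and that $\operatorname{supp}\mu(t)$ contains a fixed set $Q$. Let $\nu$ be obtained from $\mu$ by replacing the coordinates in $Q$ by zero. Then, on a smaller neighborhood of the same kind, one of the following holds:*

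(i) *$\mu$ and $\psi$ agree a.e. with functions analytic at $t_*$;*

(ii) *there are an integer $k\ge0$ and a finite set $V$ of nonzero vectors such that $\operatorname{dist}\big(\nu(t)/(t-t_*)^k,V\big)=O(|t-t_*|)$ a.e.*

*Proof.* Let $\Pi$ be the orthogonal projector onto the span of the rows indexed by $Q$, and put $\Pi'=1-\Pi$. Let $Ly$ be the vector supported in $Q$ for which $D^\top Ly=\Pi y$. Then

$$\mu=L(\beta-B^\top\psi)+(1-LD^\top)\nu .$$

Substitute this in the differential equation and delete the term containing $\nu$. Let $\psi^0$ be the analytic solution of the resulting equation with $\psi^0(t_*)=\psi(t_*)$, and put $\rho=\Pi'(\beta-B^\top\psi^0)$. Gronwall's inequality bounds $|\psi-\psi^0|$ by a multiple of $\big|\int_{t_*}^t|\nu|\big|$. Hence

$$\Pi'D^\top\nu(t)=\rho(t)+O\Big(\Big|\int_{t_*}^t|\nu|\Big|\Big). \tag{8}$$

For each of the finitely many independent sets $J\supset Q$, the mapping $\Pi'D^\top$ is injective on the vectors supported in $J\setminus Q$. Thus $|\nu|$ is bounded by a multiple of the norm of the left side of (8).

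If $\rho\equiv0$, Gronwall's inequality gives $\nu=0$, and (i) follows. Otherwise $\rho(t)=(t-t_*)^k\rho_k+\dots$ with $\rho_k\ne0$. The same inequality gives $\nu=O(|t-t_*|^k)$, and (8) becomes

$$\Pi'D^\top\nu(t)/(t-t_*)^k=\rho_k+O(|t-t_*|).$$

Let $V$ consist of the preimages of $\rho_k$ under the above injective mappings. A set $J$ for which there is no preimage cannot occur as the support near $t_*$. This proves (ii). ∎

**Lemma 2.** *Let $\Sigma\subset\mathbb R$ be compact and at most countable, and let $\Omega=-\Omega$ be a finite set of real numbers. Join two points of $\Sigma$ if their difference is in $\Omega$. Then every connected component of this graph is finite.*

*Proof.* An infinite component contains an infinite simple path, by König's lemma. Let $X$ be the set of all such paths $(t_0,t_1,\dots)$. A path is determined by $t_0$ and its sequence of steps, and simplicity depends only on the steps. Hence $X$ is a closed subset of $\Sigma\times\Omega^{\mathbb N}$. It is invariant under the continuous mapping that deletes $t_0$.

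Suppose $X\neq\varnothing$, and take a minimal nonempty closed invariant subset $X_0$. The initial points of its paths form a compact, at most countable set, which has an isolated point $t$. The paths starting at $t$ form a nonempty open subset of $X_0$. By minimality, each of them returns to this subset, that is, $t_k=t_0$ for some $k>0$. This contradicts simplicity. ∎

*Proof of Theorem 2.* Let $E$ be a finite backward closed set containing $0$, $T$, the irregular moments and the breakpoints of all data, including $f$. If $t\in[0,T]\setminus E$, then $t+\tau_i\notin E$.

*Step 1: a shift estimate.* For small $h>0$ put $u^h(t)=u(t+h)$ on $(0,T-h)$, and $u^h=0$ elsewhere. Since the $B_i$ are piecewise constant,

$$\int_0^tB_i(\sigma)(u^h-u)(\sigma-\tau_i)\,d\sigma=O(h)$$

uniformly in $t$. Hence $x[u^h]-x[u]=O(h)$ uniformly. Outside a set of measure $O(h)$ we therefore have $s[u^h](t)=s(t+h)+O(h)$, and both slacks are bounded. By (6), the equality $\mu\cdot s=0$ and the bounded variation of $f$,

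$$\int_0^T\mu\cdot s[u^h]\,dt=\int_0^Tf\cdot(u^h-u)\,dt=O(h).$$

Consequently

$$\int_0^{T-h}\mu(t)\cdot s(t+h)\,dt=O(h). \tag{9}$$

*Step 2: $\mu$ has locally bounded variation outside $E$.* Let $K\subset[0,T]\setminus E$ be a compact interval. There is $\delta>0$ such that, for small $h$ and almost all $t\in K$, the set $J=\{j:s_j(t+h)<\delta\}$ is independent. It contains $\operatorname{supp}\mu(t+h)$, while

$$\sum_{j\notin J}\mu_j(t)\le\delta^{-1}\mu(t)\cdot s(t+h).$$

Therefore

$$|\mu(t+h)-\mu(t)|\le \mathrm{const}\cdot\Big(\big|D_0^\top\big(\mu(t+h)-\mu(t)\big)\big|+\mu(t)\cdot s(t+h)\Big). \tag{10}$$

By (7), near $K$ the function $D_0^\top\mu(t)$ is the sum of a Lipschitz function and a fixed linear combination of the $\mu(t+\tau_i)$, $i\ge1$. The intervals $K+\tau_i$ also avoid $E$, and $\mu=0$ beyond $T$. Backward induction in steps of length $\tau_1$, using (9) and (10), gives

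$$\int_K|\mu(t+h)-\mu(t)|\,dt=O(h).$$

This proves the claim. From now on we take $\mu$ right continuous outside $E$. It has one-sided limits $\mu^\pm$ there and at most countably many discontinuities.

*Step 3: the singular set is at most countable.* Let $\Sigma$ consist of $E$ and of all points of $[0,T]$ near which the pair $(\mu,\psi)$ is not analytic. This set is compact. Suppose it is uncountable. Let $\Sigma^*$ be the perfect set of its condensation points, and put $\bar t=\max\Sigma^*$.

The closed set $Z=E\cup\bigcup_{i\ge1}(\Sigma-\tau_i)$ has at most countably many points to the right of $\bar t-\tau_1$. Let $Y$ be the set of points $t\in\Sigma^*\setminus Z$ such that $t>\bar t-\tau_1$ and $\mu$ is continuous at $t$. Then $Y$ is nonempty and has no isolated points.

Choose $t_*\in Y$ for which $Q=\operatorname{supp}\mu(t_*)$ has the largest cardinality. By continuity, $\operatorname{supp}\mu(t)\supset Q$ near $t_*$. Since $t_*\notin Z$, the terms with $i\ge1$ in (5) and (7) are analytic at $t_*$. So Lemma 1 applies on a two-sided neighborhood.

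By the choice of $Q$, we have $\nu=0$ at all points of $Y$ near $t_*$. These are points of continuity accumulating at $t_*$, so alternative (ii) is impossible. Alternative (i) contradicts $t_*\in\Sigma\setminus E$. Thus $\Sigma$ is at most countable.

*Step 4: $\mu$ has finitely many jumps.* Apply Lemma 2 with $\Omega=\{\tau_i-\tau_k:0\le i,k\le p\}$. The union of the components that meet $E$ is finite. Let $\mathcal C$ be any other component. We show that $\mu$ is continuous at all points of $\mathcal C$.

Choose a sequence $h\downarrow0$ along which the averages of $u$ over $[\theta,\theta+h]$ and $[\theta-h,\theta]$ converge at each of the finitely many points $\theta=t-\tau_i$, $t\in\mathcal C$. Denote the limits by $u^\pm(\theta)$, and the corresponding limits for the slack by $s^\pm(t)$. Write $\Delta u=u^+-u^-$, and similarly for $s$ and $\mu$. For $t\in\mathcal C$ we have

$$s^\pm(t)\ge0,\qquad s^\pm(t)\cdot\mu^\pm(t)=0,\qquad \Delta s(t)=\sum_iD_i(t)\Delta u(t-\tau_i). \tag{11}$$

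Let $\theta=t-\tau_i$ with $t\in\mathcal C$. If $\theta<0$, then $\Delta u(\theta)=0$. If $\theta\ge0$, then $\theta\notin E$, since otherwise $\mathcal C$ would meet $E$. Moreover, each point $\theta+\tau_k$ lies either in $\mathcal C$ or outside $\Sigma$. Taking the jump of (7) at $\theta$, we obtain

$$\sum_{k:\ \theta+\tau_k\in\mathcal C}\big(D_k^\top\Delta\mu\big)(\theta+\tau_k)=0. \tag{12}$$

Multiply (12) by $\Delta u(\theta)$ and sum over $\theta$. In view of (11), this gives the conservation law

$$0=\sum_{t\in\mathcal C}\Delta s(t)\cdot\Delta\mu(t)=-\sum_{t\in\mathcal C}\big(s^+(t)\cdot\mu^-(t)+s^-(t)\cdot\mu^+(t)\big).$$

All products in the last sum are nonnegative, so all vanish. Hence both $\mu^+(t)$ and $\mu^-(t)$ are supported in $J^+=\{j:s_j^+(t)=0\}$. This set is independent, because $t$ is regular and the right averages of $\sum_{j\in J^+}s_j$ tend to zero.

If $\mu$ had jumps in $\mathcal C$, take the latest one, at $t$. Then (12) with $\theta=t$ gives $D_0^\top\Delta\mu(t)=0$. Independence of $J^+$ yields $\Delta\mu(t)=0$, a contradiction.

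*Step 5: conclusion.* Suppose $(\mu,\psi)$ is piecewise analytic to the right of $t'$, as is the case for $t'=T$. Take $t_*\in[t'-\tau_1,t']\cap[0,T]$ and a one-sided neighborhood of $t_*$ in that interval. If the neighborhood is small, the equations have the form required in Lemma 1, and by Step 4 $\mu$ is continuous in its interior.

Choose a maximal set $Q$ contained in $\operatorname{supp}\mu(t)$ for all $t\ne t_*$ close enough to $t_*$ on this side. In alternative (ii), the continuous function $\nu(t)/(t-t_*)^k$ would converge to a single nonzero vector of $V$. Then $Q$ could be enlarged. Hence (i) holds. By compactness, $(\mu,\psi)$ is piecewise analytic to the right of $\max\{0,t'-\tau_1\}$. Finitely many such steps prove the theorem. ∎

**3. Controls Satisfying the Restrictions Strictly outside Finitely Many Moments.** On singular arcs the multipliers do not determine the control, so Theorem 2 must be supplemented by a construction.

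**Theorem 3.** *Let $u$ be admissible, and suppose that $s_j\ge\omega$ a.e. for all $j$, where $\omega\ge0$ is continuous and has finitely many zeros. Then the conclusions of Theorem 1 hold.*

Plain smoothing can violate the restrictions near the zeros of $\omega$ and near the breakpoints of the data. The first lemma repairs this locally. It uses linear inequalities over the field of rational functions, an idea found in [12] and related to [4]. The second lemma damps the effect of the repair on the other moments.

**Lemma 3.** *Consider the system*

$$\dot X=a(\sigma)+AX+BU,\qquad X(0)=X_0,\qquad W=b(\sigma)+CX+DU,$$

*with constant matrices and with $a,b$ analytic at $0$. Suppose that the coordinates of $W$ include $R\pm U_k$ for all $k$, and that a measurable control $U$ gives $W_j>0$ for all $j$ and almost all small $\sigma>0$. Then there are $\eta>0$ and controls $U^l\to U$ in $L_1(0,\eta)$ with the following properties. Each $U^l$ is analytic on some $[0,\delta_l]$, $\delta_l>0$. All coordinates of $W[U^l]$ are bounded below by a continuous function positive on $(0,\eta]$.*

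*Proof.* Identify an analytic germ $\sum g_k\sigma^k/k!$ with the formal series $\sum g_kz^{-k-1}$. Let $\mathcal V$ be the space of sums of such a series and a polynomial in $z$. Multiplication of a germ by a strictly proper rational function is convolution with an analytic kernel, so $\mathcal V$ is a vector space over $\mathbb R(z)$. Order both $\mathbb R(z)$ and $\mathcal V$ by the sign of the leading coefficient at $z=\infty$.

We have $W=\tilde b+GU$, where $\tilde b$ is analytic and $G=D+C(z-A)^{-1}B$. By Fourier–Motzkin elimination, the strict inequalities $\tilde b+GU^0>0$ have a solution with coordinates in $\mathcal V$ provided that $y\tilde b>0$ for every nonzero row $y\ge0$ over $\mathbb R(z)$ with $yG=0$.

Multiply such a row by a high power of $z^{-1}$. Its nonzero entries become convolution kernels that are positive for small $\sigma>0$. Applying them to $W[U]$, we see that the analytic function $y\tilde b=y*W[U]$ is positive for small $\sigma>0$. Hence $U^0$ exists.

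The inequalities $R\pm U_k^0>0$ exclude a polynomial part, so $U^0$ is an analytic germ. Put $W^0=W[U^0]$. Choose $\eta$ so that each $W_j^0$ is either positive on $[0,\eta]$, or vanishes at $0$ and strictly increases on $[0,\eta]$.

For $0<\kappa<1$ and $\delta>0$, take the control equal to $U^0$ on $[0,\delta]$ and to

$$U^0(\sigma)+(1-\kappa)(U-U^0)(\sigma-\delta)$$

for $\sigma>\delta$. The corresponding $W$ equals $W^0$ on $[0,\delta]$. Since the matrices are constant, for $\sigma>\delta$ it equals

$$W^0(\sigma)-(1-\kappa)W^0(\sigma-\delta)+(1-\kappa)W[U](\sigma-\delta).$$

This is at least $\frac\kappa2W^0(\sigma)$ if $\delta$ is small enough for the given $\kappa$. It remains to let $\kappa$ and $\delta$ tend to zero. ∎

If $a,b$ are quasi-polynomials, the same proof with $\mathcal V=\mathbb R(z)$ gives a quasi-polynomial $U^0$.

**Lemma 4.** *Let $E$ be finite and backward closed, and let $\omega\ge0$ be continuous and positive outside $E$. There is a function $\chi:[0,T]\to[0,1]$, nonzero at only finitely many points, such that $\chi=1$ on $E$ and*

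$$|\chi(t)-\chi(t-\tau_i)|\le\omega(t)\qquad(\tau_i\le t\le T).$$

*Proof.* Join $t$ to $t-\tau_i$ by an edge of length $\omega(t)$. Put $\chi=\max\{0,1-\varrho\}$, where $\varrho$ is the distance from $E$ in this graph. Only the finiteness of $\{\varrho<1\}$ needs proof.

If this set is infinite, König's lemma gives an infinite simple path $(t_k)$ of total length at most $1$. The lengths of its edges tend to zero. Since $E$ is backward closed, it follows that $t_k=e_k+\varepsilon_k$ with $e_k\in E$ and $\varepsilon_k\to0$. The differences $\varepsilon_{k+1}-\varepsilon_k$ lie in a finite set, so $\varepsilon_k=0$ for large $k$. But an infinite simple path cannot remain in $E$. ∎

*Proof of Theorem 3.* Let $E$ be a finite backward closed set containing $0$, $T$, the zeros of $\omega$ and the breakpoints of the data. Decrease $\omega$ so that it vanishes exactly on $E$. Add rows to $F$ so that $\Phi v=\int Fv\,dt$ determines $x[v](e)$ for all $e\in E$.

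Continuous piecewise linear functions vanishing near $E$ are dense in $L_1$. So finitely many of them, all vanishing on some $N_{\eta_0}(E)$, are mapped by $\Phi$ onto a basis of its range. If $\Phi w$ is close to $\Phi u$, we can achieve $\Phi w=\Phi u$ by adding to $w$ a uniformly small combination of these functions. We call this *correction*.

*Step 1: local replacement.* We use maximum norms. Take $R>\|u\|_\infty$. Apply Lemma 4 to a multiple of $\omega$ so small that

$$2R\sum_{i:\ \tau_i\le\theta}\|D_i(\theta)\|\,|\chi(\theta)-\chi(\theta-\tau_i)|\le\omega(\theta)/4 \tag{13}$$

for all $\theta$. Let $\Theta$ be a finite backward closed set containing $\{\chi\ne0\}$ and those of its translates by the $\tau_i$ that lie in $[0,T]$.

For small $\sigma\ge0$, the functions $x(\theta+\sigma)$ and $u(\theta+\sigma)$, $\theta\in\Theta\setminus\{T\}$, together satisfy a system without delays of the form in Lemma 3. As its inequalities we take

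$$s_j(\theta+\sigma)-\omega(\theta)/2>0,\qquad R\pm u_k(\theta+\sigma)>0.$$

The same holds for $\theta-\sigma$, $\theta\in\Theta\setminus\{0\}$. Apply Lemma 3 to both systems, and fix a sufficiently small $\eta\le\eta_0$.

We obtain controls $U^l$ and local trajectories $X^l$ on $N_\eta(\Theta)$. They satisfy $X^l(\theta)=x(\theta)$ and $|U^l|\le R$. Also $U^l\to u$ in $L_1$ and $X^l\to x$ uniformly. Let $s^l$ be the expression (3) computed from $X^l,U^l$. Then $s^l\ge\omega(\theta)/2$ on $N_\eta(\theta)$, and each $s^l$ is bounded away from zero outside every neighborhood of $\Theta$.

Put $w=(1-\chi(\theta))u+\chi(\theta)U^l$ on $N_\eta(\theta)$, $\theta\in\Theta$, and $w=u$ elsewhere. Then correct $w$. As $l\to\infty$, the correction tends to zero and $x[w]\to x$ uniformly. The slack behaves as follows.

- On $N_\eta(E)$ we have $s[w]=s^l$, by (L).
- On $N_\eta(\theta)$, $\theta\in\Theta\setminus E$, the inequality (13) gives
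$$s[w]\ge(1-\chi(\theta))s+\chi(\theta)s^l-\omega(\theta)/4-o(1)\ge\omega(\theta)/4-o(1). \tag{14}$$
- Outside $N_\eta(\Theta)$ no replaced value of the control enters (3), so $s[w]=s+o(1)$.

The terms $o(1)$ come from the correction and the trajectories, and they are uniform. Fix $l$ so large that they are smaller than $\omega(\theta)/8$ in (14), and smaller than $\omega/2$ outside $N_\eta(\Theta)$. Then $s[w]$ is bounded away from zero outside every neighborhood of $E$.

*Step 2: smoothing.* Choose $\delta<\eta$ so that $U^l$ is analytic within distance $\delta$ on each side of each $\theta\in\Theta$. Let $\zeta$ be continuous and piecewise linear, equal to $1$ on $N_{\delta/2}(\Theta)$ and to $0$ outside $N_\delta(\Theta)$. Put $\bar v=\chi(\theta)\zeta U^l$ on $N_\delta(\theta)$, and $\bar v=0$ elsewhere. This function is piecewise analytic and can jump only where $\chi\ne0$.

The difference $w-\bar v$ vanishes on $N_{\delta/2}(E)$, and we extend it by zero outside $[0,T]$. Let $M_h$ denote averaging over $[t-h,t+h]$, with $h<\delta/8$. Let $g_h$ be a continuous piecewise linear function that vanishes on $N_{\delta/4}(E)$ and differs from the continuous function $M_h(w-\bar v)$ by at most $h$. Let $v$ be the corrected function $\bar v+g_h$.

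Then $v$ is piecewise analytic, $\Phi v=\Phi u$, and $v\to w$ in $L_1$ as $h\to0$. We check (3) for small $h$.

- On $N_{\delta/4}(E)$ we have $v=w$, so $s[v]=s[w]$ by (L).
- On $N_{\delta/4}(\theta)$, $\theta\in\Theta$, the control $v$ equals $(1-\chi(\theta))M_hu+\chi(\theta)U^l$, up to the first correction and a term tending uniformly to zero with $h$. For $\theta\notin E$ the matrices are constant near $\theta$. The computation (14), with $M_hs$ in place of $s$, gives $s[v]\ge\omega(\theta)/16$ for small $h$.
- Outside $N_{\delta/4}(\Theta)$, all points $t-\tau_i$ are at distance at least $\delta/4$ from the jumps of $\bar v$. Hence $v(t-\tau_i)=M_hw(t-\tau_i)+o(1)$, and $s[v]=M_hs[w]+o(1)$ uniformly as $h\to0$.

Thus, for small $h$, the slack of $v$ is positive and bounded away from zero outside every neighborhood of $E$. So $v$ is admissible and almost regular. Taking $l$ large and then $h$ small gives $\|v-u\|_{L_1}<\varepsilon$. The assertion on quasi-polynomials follows from the remark after Lemma 3. ∎

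**4. Proof of the Main Theorem.** We take off, in finitely many rounds, the restrictions that some multiplier forces to be equalities. This is a form of facial reduction [13]. Theorem 2 guarantees that each round leads to a system of the same class.

Let $u$ be almost regular. Fix a finite backward closed set $E$ containing $0$, $T$ and the irregular moments. Add rows to $F$ so that $\Phi v=\int Fv\,dt$ determines $x[v](e)$ for $e\in E$. Denote the range of $\Phi$ by $\mathcal R$.

**Lemma 5.** *At least one of the following holds:*

(a) *there are $\lambda\in\mathcal R\setminus\{0\}$ and $\mu\in L_\infty^m$ such that $\mu\ge0$, $\mu\cdot s[u]=0$ a.e., and* (6) *holds with $f=F^\top\lambda$;*

(b) *there are admissible controls $u'$, arbitrarily close to $u$ in $L_\infty$, that satisfy $\Phi u'=\Phi u$ and the hypothesis of Theorem 3.*

*Proof.* Let $J(t)$ be any measurable family of independent sets. Complete the corresponding rows of $D_0(t)$ to an invertible matrix, by a rule depending only on $D_0(t)$ and $J(t)$. Define $(\mathcal T_Jv)(t)\in\mathbb R^r$ as follows. Its *main* coordinates are $(Sv)_j(t)$, $j\in J(t)$. Its other coordinates are the added rows applied to $v(t)$. Only finitely many matrices occur. By the method of steps and Gronwall's inequality, $\mathcal T_J$ is therefore an isomorphism of both $L_1^r$ and $L_\infty^r$, with bounds independent of $J$.

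Now let $J(t)=\{j:s_j(t)=0\}$, which is independent almost everywhere. Let $\mathcal K$ be the convex cone of bounded $v$ for which the main coordinates of $\mathcal T_Jv$ are nonnegative.

Suppose that $\Phi\mathcal K\ne\mathcal R$. Then some $\lambda\in\mathcal R\setminus\{0\}$ is nonnegative on $\Phi\mathcal K$. The functional $\lambda\cdot\Phi\mathcal T_J^{-1}$ is continuous on $L_1^r$, so it is given by a bounded function. Its main coordinates are nonnegative and its other coordinates vanish. Take the main coordinates as $\mu_j(t)$, $j\in J(t)$, and put $\mu_j(t)=0$ otherwise. This gives (a).

Suppose that $\Phi\mathcal K=\mathcal R$. Choose $v^1,\dots,v^N\in\mathcal K$ such that the convex hull of their images contains a neighborhood of zero in $\mathcal R$. For small $\eta>0$, compactness gives $\delta\in(0,\eta)$ such that $J_\eta(t)=\{j:s_j(t)<\delta\}$ is independent a.e. outside $N_\eta(E)$. On $N_\eta(E)$ put $J_\eta=\varnothing$.

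The measure of $Z_\eta=N_\eta(E)\cup\{J_\eta\ne J\}$ tends to zero with $\eta$. Define $v_\eta^k$ by requiring $\mathcal T_{J_\eta}v_\eta^k$ to vanish on $Z_\eta$ and to equal $\mathcal T_Jv^k$ elsewhere. Then $\mathcal T_{J_\eta}(v_\eta^k-v^k)$ is uniformly bounded and supported in $Z_\eta$. Hence $v^k_\eta\to v^k$ in $L_1$, and for small $\eta$ the vectors $\Phi v_\eta^k$ generate $\mathcal R$ as a cone.

Let $\mathcal T_{J_\eta}v^0$ have main coordinates $1$ and other coordinates $0$. Adding a nonnegative combination of the $v^k_\eta$ to $v^0$, we obtain a bounded $v$ with

$$\Phi v=0,\qquad v=0\ \text{ on }N_\eta(E),\qquad (Sv)_j(t)\ge1\ \text{ for }j\in J_\eta(t).$$

By (L), $Sv=0$ on $N_\eta(E)$. So for small $\kappa>0$ the control $u+\kappa v$ is admissible, and its slack is bounded away from zero outside $N_\eta(E)$. Choose such controls $u_k$, all as close to $u$ as required, for a sequence $\eta_k\to0$. Then $u'=\sum_{k\ge1}2^{-k}u_k$ satisfies (b). ∎

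*Proof of Theorem 1.* We use induction on $\dim\mathcal R$, with $E$ fixed. In case (b) of Lemma 5, which always holds if $\mathcal R=\{0\}$, we apply Theorem 3 to $u'$.

In case (a), $\mu$ is piecewise analytic by Theorem 2. On each interval of analyticity let $P(t)$ be the set of $j$ for which $\mu_j\not\equiv0$. Then $P$ is piecewise constant, and

$$s_j(t)=0\quad\text{for }j\in P(t),\ \text{a.e.} \tag{15}$$

In particular, $P(t)$ is independent.

Write $s=D_0u+z$, where $z(t)$ collects the terms of (3) that do not contain $u(t)$. Let $D_P$ consist of the rows of $D_0$ indexed by $P$. Let $D_P^+$ be its pseudoinverse, and $N$ the orthogonal projector onto its kernel. The controls satisfying (15) are exactly those given by

$$u(t)=N(t)w(t)-D_P^+(t)z_P(t) \tag{16}$$

with a new control $w$. For the given control we may take $w=u$.

Substitute (16) repeatedly for the delayed values of $u$. The substitution ends after finitely many steps, because $u=0$ for $t\le0$. We obtain a system of the form (2), (3) for the same phase variable $x$ and the control $w$. Its delays are sums of the old delays, its matrices are piecewise constant, and its free terms are piecewise analytic. In this system we replace the slacks with indices in $P(t)$ by the constant $1$.

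The set $E$ is still backward closed. The remaining rows of the new matrix $D_0$ are those of $D_0N$. A set $J$ disjoint from $P$ is therefore independent in the new system exactly when $J\cup P$ is independent in the old one. So controls related by (16) have the same regular moments.

The functional $\Phi u$ becomes $\mathrm{const}+\int\tilde Fw\,dt$ with piecewise analytic $\tilde F$, and it still determines $x(e)$ for $e\in E$. If $v$ is the difference of two controls satisfying (15), then by (6)

$$\lambda\cdot\Phi v=\int_0^T\mu\cdot Sv\,dt=0 .$$

Thus the new range lies in $\mathcal R\cap\lambda^\perp$ and has smaller dimension.

Apply the induction hypothesis to the new system and return to the old control by (16). This passage is continuous in $L_1$ and preserves piecewise analyticity. It also preserves piecewise quasi-polynomials when $a,b$ are of that kind. ∎

**5. The Condition of Generality. Sharpness of the Assumptions.** We first determine what the condition of [1] means when it is imposed at all points. Below, $z$ stands for the phase coordinates together with all delayed arguments.

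**Proposition 1.** *Suppose that the polyhedron $\{(z,u):b+Cz+Du\ge0\}$ is nonempty, and that at each of its points the active rows of $D$ are linearly independent. Then $C=DK$ for some matrix $K$. The restrictions thus involve only the new control $u+Kz$.*

*Proof.* A minimal face of the polyhedron is an affine subspace $\{b_J+C_Jz+D_Ju=0\}$ parallel to $\{Cz+Du=0\}$. The rows of $D_J$ are independent, so this face contains a point over every $z$. Hence every vector $Cz$ lies in the range of $D$. ∎

The following examples concern the three main assumptions of the Corollary.

**Example 1** (*countably many irregular moments*). This is a linear version of Fuller's problem (see [14]). Minimize $\int_0^Tu_2\,dt$ subject to

$$\ddot x=u_1,\qquad |u_1|\le1,\qquad u_2\ge x,\qquad u_2\ge-x,$$

with the right end free. Let $\lambda\in(0,1)$ solve $2\arctan\lambda+\arctan\lambda^2=\pi/4$, and put $T=1/(1-\lambda)$. On $[0,1]$ define the complex function $\xi=x+iq$ by

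$$\xi(t)=(i-1)\Big[\frac{1-i\lambda}{2(1+i\lambda)(1+i\lambda^2)}-\frac t{1+i\lambda}+\frac{t^2}2\Big].$$

Then $\xi(1)=-i\lambda^2\xi(0)$ and $\dot\xi(1)=-i\lambda\dot\xi(0)$. So the rule $\xi(1+\lambda t)=-i\lambda^2\xi(t)$ extends $\xi$ to a $C^1$ function on $[0,T]$ with $\xi(T)=\dot\xi(T)=0$.

We have $\arg\xi(0)=\pi/2$, $\arg\xi(1)=0$ and $\dot q(1)<0$. On $(0,1)$ the function $x$ is concave and $q$ is convex, so both are positive there. The extension rule now gives $\ddot x=-\operatorname{sign}q$ and $\ddot q=\operatorname{sign}x$ a.e. on $[0,T]$.

Take the initial data $x(0),\dot x(0)$. For any admissible process,

$$\int\tilde u_2\,dt\ge\int\tilde x\ddot q\,dt=\mathrm{const}+\int\tilde u_1q\,dt\ge\mathrm{const}-\int|q|\,dt .$$

Equality holds exactly for $\tilde u_1=-\operatorname{sign}q$, $\tilde u_2=|x|$. The unique optimal control thus has infinitely many switchings. Its irregular moments are the zeros of $x$, which form one convergent sequence together with its limit.

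**Example 2** (*a variable delay*). On $[0,2]$ minimize $\int_1^2u_2\,dt-3\int_{1/3}^1u_1\,dt$ subject to $|u_1|\le1$ on $[0,1]$ and

$$u_2(t)\ge\pm\big[2u_1(t-1)+u_1\big((t-1)/3\big)\big]\quad\text{on }[1,2].$$

Let $\hat u=(-1)^k$ on $(3^{-k-1},3^{-k})$, $k\ge0$. The cost is at least

$$\int_0^1\hat u(\sigma)\big[2u_1(\sigma)+u_1(\sigma/3)\big]d\sigma-3\int_{1/3}^1u_1\,d\sigma=-\int_0^1\hat uu_1\,d\sigma\ge-1 .$$

The value $-1$ is attained exactly when $u_1=\hat u$ on $[0,1]$ and $u_2=1$ on $[1,2]$. At almost every moment one slack is then $0$ and the other is $2$. So all moments are regular, yet every optimal control has infinitely many switchings.

**Example 3** (*independence with respect to the delayed controls*). One might require independence of the gradients with respect to all control arguments jointly, as is done for commensurable delays in [10]. This is not sufficient. Let $\alpha\in(0,1)$ be irrational, and let $\{\cdot\}$ denote the fractional part. Minimize $\int_0^1u\,dt$ subject to the single restriction

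$$u(t-1)\ge t-1+\tfrac12u(\{t-\alpha\}),\qquad 1\le t\le2 .$$

It has the form (3) with the delays $\alpha$, $1$, $1+\alpha$, and its joint gradient never vanishes. Iterating the restriction shows that every admissible control satisfies

$$u(\sigma)\ge\sum_{k\ge0}2^{-k}\{\sigma-k\alpha\}\quad\text{a.e. on }[0,1].$$

The right side satisfies the restriction with equality, so every optimal control coincides with it on $[0,1]$. It jumps at each point of the dense set of numbers $\{k\alpha\}$, $k\ge1$.
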